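# THE PRICE OF NONOVERLAPPING REGIONS IN MULTIPARAMETRIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Consider a linear program with $n$ variables and $m$ equations $Ax=b^*+F\lambda$, $x\ge 0$, where $\lambda$ is a vector of $s$ parameters. Each optimal basis is valid on a polyhedral region of parameters. The classical task is to cover the set $K$ of feasible parameters by such regions, taken whole, so that no two overlap.

This paper shows that under dual degeneracy the nonoverlap requirement alone can make the answer exponentially long. There are problems with two parameters and zero objective in which $K$ is a square covered by two regions, while every nonoverlapping cover has more than $2^{n/22}$ regions. Every continuous basic solution has more than $2^{n/22}$ pieces as well. For fixed $s\ge2$ and fixed $d=n-m\ge s$, two regions can again suffice while a nonoverlapping cover needs $\Omega(n^{\lfloor (d+s)/2\rfloor})$. This is the largest possible order.

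The bounds on covers carry over to parameters in the prices. The construction also gives a set of at most $n$ points and a segment that passes through $2^{\Omega(n)}$ simplices of every triangulation of the set.

## 1. Introduction

A linear model whose data depend on parameters can be solved in advance by a table of bases, each listed with the region on which it is optimal. Gal and Nedoma [7] gave a general method for producing such a table. They observed that under dual degeneracy the regions overlap and that listing all of them is impractical. They therefore asked for a cover of the feasible parameters by regions that do not overlap. Such covers can be obtained by perturbing the prices [16], and the lexicographic method of Jones, Kerrigan and Maciejowski [8] produces one together with a continuous solution. Degeneracy is surveyed in [6]. For descriptions that avoid bases, see [1], [5].

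A degenerate problem may have many nonoverlapping covers, and one would like to find a short one. Murty [11] showed that the optimal value can have exponentially many linear pieces, in which case every table is long. Nemesch, Ruzika, Thielen and Wittmann [12] noted that a constant optimal value does not bound the number of bases either. Neither result measures what is lost by forbidding overlap.

The closest earlier result is that of Black and Xue [4] on the coherent monotone paths of Billera and Sturmfels [3]. In the present language, they construct one-parameter problems in which every generic price vector produces $2^{\Omega(\sqrt n)}$ regions. This concerns only covers that come from prices. With one parameter, zero objective and a bounded feasible set, there is always some nonoverlapping cover of size $n^{O(\log n)}$, by the monotone form of the Kalai–Kleitman bound [9], [15]. One might therefore hope that a better way of breaking ties gives short covers in general.

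We show that with two parameters no way of breaking ties can do so. In our examples the objective is zero and two bases solve the whole problem, yet every nonoverlapping cover has $2^{\Omega(n)}$ members. Since there are fewer than $2^n$ bases, this is optimal up to the constant in the exponent. When $s\ge 2$ and $n-m\ge s$ are fixed, we determine the worst case up to a constant factor. The results concern whole regions, as in [7]. One can remove the overlap of two regions by trimming one of them, but in our examples the resulting solution is discontinuous.

Two ingredients are borrowed. The folding recursion in Lemma 2.3 is a variant of the deformed products of Amenta and Ziegler [2]. The use of several hard copies, one of which cannot be avoided, has a precedent in [4]. The new ingredient is a family of pivots that every nonoverlapping cover is forced to make. Each chain of forced pivots is short, but with two parameters the chains branch and reach exponentially many bases. A different kind of rigidity for projections onto the plane was found by Rambau and Ziegler [13].

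§2 states and proves the results for the right-hand sides. §3 transfers them to the prices. §4 restricts the parameter to a segment, which raises the bound of [4] to $2^{\Omega(n)}$ and gives the result on triangulations. §5 contains a numerical example.

## 2. Parameters in the Right-Hand Sides

### 2.1. *Notation*

The problem is

$$\text{maximize } c^Tx\quad\text{subject to}\quad Ax=b^*+F\lambda,\quad x\ge0, \tag{2.1}$$

where $A$ is an $(m,n)$ matrix of rank $m$ and $\lambda\in\mathbb R^s$. Put $d=n-m$. Let $K$ be the set of $\lambda$ for which (2.1) has a finite optimum. Throughout, $K$ is bounded and has interior points.

The tableau of a basis $B$ consists of the rows

$$x_i+\sum_{j\notin B}\bar a_{ij}x_j=\bar b_i(\lambda),\qquad i\in B, \tag{2.2}$$

where each $\bar b_i$ is affine. The basic solution is denoted by $x^B(\lambda)$, and the *region* of $B$ is

$$R_B=\{\lambda:\bar b_i(\lambda)\ge0\text{ for all }i\in B\}.$$

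A dual feasible basis is optimal exactly on its region. If $c=0$, every basis is dual feasible.

Our examples are given as systems of $n$ inequalities in a free vector $z\in\mathbb R^d$, with slacks

$$x=Hz+x^\circ(\lambda)\ge0. \tag{2.3}$$

Here $H$ has rank $d$ and $x^\circ$ is affine. To obtain (2.1), take $A$ with kernel equal to the range of $H$, and take $Ax^\circ(\lambda)$ as the right-hand side. A set of $d$ slacks is the nonbasic set of a basis if and only if the corresponding rows of $H$ are independent.

### 2.2. *Main Theorems and Definitions*

*Definition 2.1.* A *cover* is a set of dual feasible bases whose regions are $s$-dimensional and have union $K$. It is *nonoverlapping* if the interiors of these regions are pairwise disjoint. A *continuous basic solution* is a continuous map $x(\lambda)$ on $K$ whose value is always a basic feasible solution.

*Note.* If the feasible sets are bounded, a cover for any $c$ is also a cover for $c=0$. The lower bounds below therefore remain true when the objective is changed.

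**THEOREM 2.1.** *For every $k\ge2$ there is a problem (2.1) with $s=2$, $c=0$, $n=22k+4$ and bounded feasible sets, such that*

1. *$K$ is a square and has a cover consisting of two bases;*
2. *every nonoverlapping cover has more than $2^{n/22}$ members;*
3. *every continuous basic solution has more than $2^{n/22}$ affine pieces.*

*The data are rational numbers whose length is polynomial in $n$.*

**THEOREM 2.2.** *Fix $d\ge s\ge2$. Every nonoverlapping cover of a problem (2.1) has $O(n^{\lfloor(d+s)/2\rfloor})$ members. For all large $n$ there is a problem with $c=0$ that has a cover consisting of two bases, while every nonoverlapping cover has $\Omega(n^{\lfloor(d+s)/2\rfloor})$ members. The implied constants depend only on $d$ and $s$.*

These theorems are proved in §2.4.

*Note.* Theorem 2.1 has no analogue for $s=1$. Let $c=0$, and let the set $P$ of feasible pairs $(x,\lambda)$ be bounded. For a generic linear function on a polytope with at most $n$ facets, every vertex has an increasing edge path of length $n^{O(\log n)}$ to the maximum [15, Theorem 3.10]. Apply this to a small perturbation of the function $\lambda$ on $P$, starting at its minimum. Each edge of the path on which $\lambda$ is not constant projects onto the region of a basis. These bases form a nonoverlapping cover.

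*Definition 2.2.* The problem is *generic* if the following hold for the rows of all its tableaux.

1. No right-hand side $\bar b_i$ vanishes identically.
2. If two rows have right-hand sides vanishing on the same hyperplane, and this hyperplane meets the interior of $K$, then the rows are proportional.

*Note.* In a generic problem the interior of $R_B$ is the set on which all basic variables are positive. Suppose also that the feasible sets are bounded, and choose prices for which no tableau has a zero reduced cost in a nonbasic column. The optimal solution is then unique, so the optimal bases with $s$-dimensional regions form a nonoverlapping cover. In particular, such covers exist.

The first lemma says when a cover has no choice.

**LEMMA 2.1.** *Let $\mathcal B$ be a nonoverlapping cover of a generic problem, and let $B\in\mathcal B$. Suppose that at an interior point $\lambda^*$ of $K$ one basic variable $x_i$ vanishes and all others are positive. Suppose that row $i$ has exactly one negative entry, in column $h$. Then $\mathcal B$ contains a basis $B'$, feasible at $\lambda^*$, in which every variable occurring in row $i$ other than $x_h$ is nonbasic.*

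PROOF. By genericity, $\bar b_i$ vanishes on a hyperplane $L$. Choose a neighborhood $U\subset K$ of $\lambda^*$ in which $R_B$ coincides with $\{\bar b_i\ge0\}$. Make it so small that every region meeting $U$ contains $\lambda^*$. Choose $\lambda'\in L\cap U$ on no other hyperplane that is the zero set of a right-hand side.

Approach $\lambda'$ by a sequence of points with $\bar b_i<0$. Infinitely many of them lie in one region $R_{B'}$ with $B'\in\mathcal B$ and $B'\ne B$. This region contains $\lambda'$, and hence $\lambda^*$. The point $\lambda'$ is not interior to $R_{B'}$, since otherwise $R_{B'}$ would overlap $R_B$. So some basic variable $x_{i'}$ of $B'$ vanishes at $\lambda'$, and by the choice of $\lambda'$ it vanishes on $L$.

By genericity, row $i'$ of $B'$ is a multiple of row $i$ of $B$. The factor is negative, because $B'$ is feasible at points where $\bar b_i<0$. Thus $x_{i'}$ has a negative coefficient in row $i$ of $B$, and $i'=h$. All other variables occurring in a row of $B'$ are nonbasic. Q.E.D.

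**LEMMA 2.2.** *In a generic problem with $c=0$, every continuous basic solution agrees with pairwise different affine maps $x^B$ on the regions of a nonoverlapping cover.*

PROOF. Let $\mathcal B$ consist of the bases $B$ such that $x(\lambda)=x^B(\lambda)$ at some interior point of $R_B$. Near such a point the $m$ variables of $B$ stay positive. A basic solution has at most $m$ positive entries, so $x=x^B$ nearby. The set where $x=x^B$ is therefore open and closed in the interior of $R_B$, and equality holds on all of $R_B$.

Different bases give different supports in the interiors of their regions. Hence the maps $x^B$ are different and these interiors are disjoint. Every point of $K$ at which no right-hand side vanishes lies in one of them. Such points are dense in $K$, so the closed regions cover $K$. Q.E.D.

### 2.3. *The Construction*

Fix integers $k\ge s\ge2$ and $q\ge2$, and put $g=k-1$. Phase 1 produces a recursion with many outcomes. Phase 2 turns it into a block of inequalities in which every outcome is reached by forced pivots. Phase 3 arranges several blocks so that every nonoverlapping cover must enter one of them.

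**Phase 1.** A *tower* is a family of affine functions

$$f_{ju}(v_1,\dots,v_{j-1},t),\qquad j=1,\dots,g,\quad u=1,\dots,q,$$

where $t\in\mathbb R^{s-1}$. For given $t$, define recursively

$$v_j(t)=\max_u f_{ju}(v_1(t),\dots,v_{j-1}(t),t). \tag{2.4}$$

If each maximum is attained by a single index $u_j$, we call $(u_1,\dots,u_g)$ the *word* of $t$.

**LEMMA 2.3.** *There are a tower and a set $\mathcal T\subset(0,1)^{s-1}$ of $q^{\lfloor(k+s)/2\rfloor-1}$ points with pairwise different words. Moreover, every coefficient of a variable $v_i$ in the tower has absolute value at most $1/(4g)$, and $|f_{ju}(0,t)|\le1/2$ for $t\in[0,1]^{s-1}$.*

PROOF. Let $\varphi(\tau)$ be the maximum of $2a\tau-a^2$ over the $q$ even integers $a$ in $[0,2q-1]$. Let $\psi(\tau)$ be the maximum over the $q$ odd ones. Since $2a\tau-a^2=\tau^2-(\tau-a)^2$, each maximum is attained at the nearest admissible integer. On each of the intervals

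$$(0,1),\ (2,3),\ \dots,\ (2q-2,2q-1) \tag{2.5}$$

the two maximizers are the endpoints, and $\varphi-\psi$ maps the interval affinely onto $(-1,1)$.

Define the first $k-s+1$ variables by

$$\tau_1=(2q-1)t_1,\qquad v_{2l-1}=\varphi(\tau_l),\qquad v_{2l}=\psi(\tau_l),\qquad \tau_{l+1}=\tfrac{2q-1}{2}(1+v_{2l-1}-v_{2l}).$$

Define the remaining $s-2$ variables as $\varphi((2q-1)t_i)$, $i=2,\dots,s-1$. This recursion has the form (2.4).

For each occurrence of $\varphi$, prescribe one of the intervals (2.5) for its argument. Each of these intervals for $\tau_l$ is mapped onto the whole range $(0,2q-1)$ of $\tau_{l+1}$. So every prescription is met on a nonempty open box of values $t$. Let $\mathcal T$ consist of the centers of these boxes. Different prescriptions give different words, and the number of occurrences of $\varphi$ is

$$\lceil(k-s+1)/2\rceil+s-2=\lfloor(k+s)/2\rfloor-1.$$

Finally, replace each $v_j$ by $\theta^jv_j$, where $0<\theta<1$. This preserves the words and multiplies every coefficient of the tower by at most $\theta$. A value $\theta$ that is the reciprocal of a polynomial in $q$ and $k$ gives the stated bounds. Q.E.D.

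The bounds imply by induction that $|v_j(t)|\le1$ on $[0,1]^{s-1}$.

**Phase 2.** Take variables $\xi_1,\dots,\xi_k$ and parameters $(t,y)\in\mathbb R^{s-1}\times\mathbb R$. Put $\kappa=3k+2$, $X_0=0$, and

$$X_j=\xi_j-\xi_{j+1}-\dots-\xi_k,\qquad v_j=X_j-X_{j-1}-y+6j\qquad(j=1,\dots,g).$$

Thus

$$X_j=\sum_{i\le j}(v_i+y-6i). \tag{2.6}$$

The *block* consists of the $kq$ inequalities

$$G_{ju}:=v_j-f_{ju}(v_1,\dots,v_{j-1},t)\ge0\qquad(j=1,\dots,g;\ u=1,\dots,q),$$

$$E_i:=\xi_k-i(X_g+y)+\kappa i^2\ge0\qquad(i=1,\dots,q).$$

We call the $G_{ju}$ and $E_i$ the *block forms*, and we put $E_0=\xi_k$. The word *form* will mean a block form or one of the $\xi_j$.

Let $t^*\in\mathcal T$ have the word $(u_1,\dots,u_g)$, and write $G_j=G_{ju_j}$. The *chain* of $t^*$ is the sequence of sets

$$S_j=\{G_1,\dots,G_j,\xi_{j+1},\dots,\xi_k\}\quad(0\le j\le g),\qquad S_{g+i}=\{G_1,\dots,G_g,E_i\}\quad(1\le i\le q).$$

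Each step replaces one form by another.

**LEMMA 2.4.** *The block and its chains have the following properties.*

1. *If step $j$ replaces $\Phi'$ by $\Phi''$, there is an identity*
$$\Phi''-\Phi'+\sum_{\Phi\in S_{j-1}\cap S_j}\beta_\Phi\,\Phi=\rho(t,y), \tag{2.7}$$
*where all $\beta_\Phi>0$ and $\rho$ is affine with a negative coefficient of $y$. In particular, setting the forms of any $S_j$ to zero determines $\xi$ uniquely. We call this $\xi$ the solution of $S_j$.*
2. *For each step $j$ there is a number $y_j\in(0,2\kappa q)$ such that, at $(t^*,y_j)$, the solution of $S_{j-1}$ makes $\Phi''$ zero and makes all forms outside $S_{j-1}\cup S_j$ positive. At $(t^*,y)$ with $y>y_{g+q}$, the solution of $S_{g+q}$ makes all forms outside $S_{g+q}$ positive.*
3. *In the coordinates $(\xi,t,y)$, every block form has $y$-coefficient at most $-3/4$. There is a vector $e>0$ at which the $\xi$-linear part of every block form is positive.*

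PROOF. (1) For $j\le g$, relation (2.6) gives

$$G_j-\xi_j+\sum_{i>j}\xi_i+\Big[\sum_{i<j}v_i+f_{ju_j}(v_1,\dots,v_{j-1},t)\Big]=3j(j+1)-jy. \tag{2.8}$$

Let $T$ be the strictly lower triangular matrix of the $v$-coefficients of the functions $f_{iu_i}$, $i<j$. Up to an affine function of $t$, the vector $(v_1,\dots,v_{j-1})^T$ equals $(I-T)^{-1}(G_1,\dots,G_{j-1})^T$.

The bracket in (2.8) has a vector $w$ of $v$-coefficients with entries in $[3/4,5/4]$. The absolute column sums of $T$ are at most $1/4$. Hence every entry of $w^T(I-T)^{-1}$ is at least

$$\tfrac34-\tfrac54\big(\tfrac14+\tfrac1{16}+\cdots\big)=\tfrac13.$$

This proves (2.7) for $j\le g$. For the later steps we have

$$E_i-E_{i-1}+\sum_{l\le g}v_l=\kappa(2i-1)+3g(g+1)-ky,$$

and the same estimate applies with $w=(1,\dots,1)^T$. The forms of $S_0$ determine $\xi$, and by (2.7) each step preserves this property.

(2) Write $v_i^*=v_i(t^*)$. For $j\le g$ put

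$$y_j=\frac1j\sum_{i\le j}(6i-v_i^*).$$

Then $|y_j-3(j+1)|\le1$, so $0<y_1<\dots<y_g<\kappa$.

Consider the solution of $S_{j-1}$ at $(t^*,y_j)$. It has $v_i=v_i^*$ for $i<j$, and $X_j=\dots=X_g=0$. By (2.8), $G_j=0$, so $v_j=v_j^*$ too. We check the remaining forms.

- For $i\le j$ and $u\ne u_i$, we have $G_{iu}>0$ because the maximizers in (2.4) are unique.
- For $i<j$, (2.6) gives $X_i=i(y_j-y_i)>0$. By downward induction, $\xi_i=X_i+\sum_{l>i}\xi_l>0$.
- For $j<i\le g$, we have $v_i=6i-y_j\ge5$, and $|v_l|\le v_i$ for all $l<i$. Hence $f_{iu}\le v_i/4+1/2<v_i$ and $G_{iu}>0$.
- For $i\ge1$, we have $E_i=i(\kappa i-y_j)>0$.

Now let $G_1=\dots=G_g=0$ at $t^*$, and put $\omega=X_g+y$. By (2.6), $\omega=ky-gy_g$. Define $y_{g+i}$ by $\omega=\kappa(2i-1)$. It is a weighted mean of $y_g$ and $\kappa(2i-1)$, so $y_g<y_{g+i}<2\kappa q$. For $0\le l\le q$,

$$E_l-E_{i-1}=(l-i+1)\big(\kappa(l+i-1)-\omega\big).$$

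At $y_{g+i}$, with $E_{i-1}=0$, this gives $E_l=\kappa(l-i+1)(l-i)$. That value is zero for $l=i-1,i$ and positive otherwise. In particular, $\xi_k=E_0\ge0$. If $y>y_{g+q}$ and $E_q=0$, then $E_l=(q-l)(\omega-\kappa(q+l))>0$ for $l<q$.

In both cases $X_l=l(y-y_l)>0$ for $1\le l\le g$, so $\xi_1,\dots,\xi_g>0$. The forms $G_{lu}$ with $u\ne u_l$ are positive as before.

(3) Each $v_j$ has $y$-coefficient $-1$. So $G_{ju}$ has $y$-coefficient at most $-3/4$, while $E_i$ has $y$-coefficient $-i$. Put $e_k=qg+1$ and $e_j=j+\sum_{l>j}e_l$ for $j\le g$. At $e$, the $\xi$-linear part of $X_j$ is $j$ and that of $v_j$ is $1$. The $\xi$-linear part of $G_{ju}$ is therefore at least $3/4$, and that of $E_i$ is $qg+1-ig>0$. Q.E.D.

**Phase 3.** Let $Q\subset\mathbb R^d$ be a simple $d$-dimensional polytope with facets $\sigma_i(z)\ge0$, $i=1,\dots,N$. We identify a vertex with the set of the $d$ facets through it.

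**LEMMA 2.5.** *Let $\Gamma_1,\dots,\Gamma_r$ be sets of $k$ facets such that every vertex of $Q$ contains at least one of them. For each $l$, let $a_l\in Q$ lie on no facet in $\Gamma_l$. Let $\Pi$ be a convex polygon with at least $r$ corners. Then there is a generic problem (2.1) with $c=0$, bounded feasible sets, $n-m=d$, and*

$$K=\Pi\times[0,1]^{s-2},\qquad n=N+rkq+(\text{number of facets of }K),$$

*which has the following properties.*

(a) *Every nonoverlapping cover has at least $q^{\lfloor(k+s)/2\rfloor}$ members.*

(b) *If all $a_l$ are vertices, the bases having these vertices as nonbasic sets form a cover.*

PROOF. For the moment, let $K$ denote the product $\Pi\times[0,1]^{s-2}$.

*Step A. Placing the blocks.* Choose distinct corners $p_1,\dots,p_r$ of $\Pi$. For each $l$, choose affine coordinates $(\alpha_l,\gamma_l)$ in the plane, with origin $p_l$, in which the angle of $\Pi$ at $p_l$ is $\{\gamma_l\le-|\alpha_l|\}$. Let $\Gamma_l=\{i_1,\dots,i_k\}$. *Block $l$* is the block of Phase 2 with the substitution

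$$\xi_j=Ve_j\,\frac{\sigma_{i_j}(z)}{\sigma_{i_j}(a_l)},\qquad t=(M\alpha_l,\lambda_3,\dots,\lambda_s),\qquad y=Y+MC\gamma_l.$$

The positive constants $C,Y,V,M$ are chosen in Step B. We identify $\xi_j$ with the slack $\sigma_{i_j}$, of which it is a positive multiple. The system (2.3) consists of the facet inequalities of $Q$, the $r$ blocks, and the facet inequalities of $K$.

*Step B. Choosing the constants.* Choose $C$ so that in every block form the $t_1$-coefficient is, in absolute value, at most $C/2$ times the $y$-coefficient. Put $Y=2\kappa q+C$. On $K$ we have $Y-y\ge C|t_1|$. By Lemma 2.4(3), every block form $\Phi$ therefore satisfies

$$\Phi\ge\Phi_{\rm lin}(\xi)+\tfrac38(Y-y)-C'\qquad\text{on }K. \tag{2.9}$$

Here $\Phi_{\rm lin}$ is the $\xi$-linear part, and $C'$ does not depend on $V$ or $M$.

Since $Q$ is simple, there is an $\eta>0$ with the following property. Let $\Gamma_l\cup J$ be a set of $d$ facets with independent normals, where $J$ is disjoint from $\Gamma_l$. Let $z$ satisfy $|\sigma_i(z)|<\eta$ on $\Gamma_l$ and $\sigma_i(z)=0$ on $J$. If $\Gamma_l\cup J$ is a vertex, then all remaining $\sigma_i(z)$ are positive. Otherwise one of them is negative.

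Choose $V$ so large that two conditions hold. First, $V\Phi_{\rm lin}(e)>C'$ for all block forms. Second, for every $t^*\in\mathcal T$ and $0\le y\le Y$, the solution of each set in the chain of $t^*$ gives $|\sigma_i|<\eta$ on $\Gamma_l$. By the first condition and (2.9), the point $a_l$ satisfies block $l$ strictly for all $\lambda\in K$.

By (2.9), there is a number $\Delta>Y$, independent of $M$, such that a block is strictly satisfied on all of $Q$ at every $\lambda\in K$ with $Y-y\ge\Delta$. Call the set $\{\lambda\in K:Y-y\le\Delta\}$, in the coordinates of block $l$, *cap $l$*. As $M$ grows, this cap shrinks to $\{p_l\}\times[0,1]^{s-2}$.

Choose $M$ so large that the caps are pairwise disjoint and miss some interior point $\lambda^0$ of $K$. Make it also so large that the part of the angle at $p_l$ with $Y-y\le\Delta$ lies in $\Pi$. The points with local coordinates $(t^*,y_j)$ satisfy $0<y_j<Y-C|t_1^*|$. They therefore lie in cap $l$ and in the interior of $K$.

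For $\lambda$ in cap $l$, the point $a_l$ satisfies all blocks strictly. Outside the caps, every point of $Q$ does so. Thus the set of feasible parameters is exactly $K$, and (b) holds for this system.

*Step C. The forced steps.* At $\lambda^0$ only facet inequalities of $Q$ can be tight. Hence:

(i) The nonbasic set of every basis feasible at $\lambda^0$ is a vertex of $Q$.

Say that a basis has *type* $(l,t^*,j)$ if its nonbasic set is $S_j\cup J$, where $S_j$ belongs to the chain of $t^*$ in block $l$, and $J$ consists of $d-k$ facets such that $\Gamma_l\cup J$ is a vertex. Let $\lambda^*$ have the coordinates $(t^*,y_j)$ in block $l$. We claim:

(ii) For a basis of type $(l,t^*,j-1)$, exactly one basic variable vanishes at $\lambda^*$, and the others are positive. The row of that variable is (2.7).

(iii) A basis that is feasible at $\lambda^*$ and has $S_j$ among its nonbasic variables is of type $(l,t^*,j)$.

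For (ii), Lemma 2.4(2) deals with block $l$ and with $\Gamma_l$. The choice of $\eta$ and $V$ deals with the other facets of $Q$. In particular $z\in Q$, so the other blocks are strictly satisfied. The facet inequalities of $K$ are strict because $\lambda^*$ is interior.

For (iii), the set $S_j$ determines $\xi$. By independence, no further nonbasic variable belongs to block $l$, to $\Gamma_l$, or to the facets of $K$. None belongs to another block, since those blocks are strictly satisfied on $Q$ at $\lambda^*$. The remaining nonbasic variables therefore form a set $J$ of $d-k$ facets, and $\Gamma_l\cup J$ has independent normals. Feasibility and the choice of $\eta$ show that $\Gamma_l\cup J$ is a vertex.

*Step D. Making the problem generic.* Add $\varepsilon^i$ to the $i$th slack for every inequality other than the facet inequalities of $K$. This changes only the constant terms of the tableaux, and the feasible parameters still form the set $K$.

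The slacks of the facets of $K$ depend on $\lambda$ alone. They are basic in every basis and do not vanish in the interior of $K$. For any other row, with coefficient vector $\mu$, the right-hand side changes by $\sum_i\mu_i\varepsilon^i$, a nonconstant polynomial in $\varepsilon$. So it is not identically zero in $\lambda$ when $\varepsilon>0$ is small.

Suppose two such rows $\mu,\mu'$ have right-hand sides vanishing on the same hyperplane. Their $\lambda$-linear parts are then proportional, with a factor $\chi$ independent of $\varepsilon$. Their constant terms must be in the same proportion. If $\mu'\ne\chi\mu$, this is a nontrivial polynomial equation in $\varepsilon$, and it fails for all small $\varepsilon>0$. Hence the perturbed problem is generic.

For small $\varepsilon$, the strict inequalities of Steps B and C persist, so (b) remains true. An infeasible basis stays infeasible under a small change of the data and of $\lambda$, so (i) remains true. Since $\rho$ in (2.7) depends on $y$, we can move each $\lambda^*$ by $O(\varepsilon)$ so that the perturbed right-hand side vanishes there. Then (ii) and (iii) hold at the moved point.

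*Step E. Counting.* Let $\mathcal B$ be a nonoverlapping cover. By (i), it contains a basis whose nonbasic set is a vertex of $Q$. This vertex contains some $\Gamma_l$. The basis then has type $(l,t^*,0)$ for every $t^*\in\mathcal T$.

Suppose $\mathcal B$ contains a basis of type $(l,t^*,j-1)$. Row (2.7) has exactly one negative entry, that of $\Phi'$, and the other variables occurring in it are those of $S_j$. By (ii) and Lemma 2.1, $\mathcal B$ contains a basis that is feasible at $\lambda^*$ and has $S_j$ nonbasic. By (iii), this basis has type $(l,t^*,j)$.

By induction, $\mathcal B$ contains a basis of type $(l,t^*,g+i)$ for every $t^*\in\mathcal T$ and $i=1,\dots,q$. The nonbasic set of such a basis determines both $i$ and the word of $t^*$. These bases are therefore distinct, and there are $q|\mathcal T|=q^{\lfloor(k+s)/2\rfloor}$ of them. Q.E.D.

### 2.4. *Proofs of the Main Theorems*

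It remains to choose $Q$. Let $d\ge2$ and $N\ge d+2$. Let $\sigma_1,\dots,\sigma_{d+1}$ be the barycentric coordinates of a $d$-simplex, and put

$$\sigma_i=\sigma_{i-d}+\dots+\sigma_{i-1}-2^{-i},\qquad i=d+2,\dots,N.$$

Add the inequalities $\sigma_i\ge0$ in order. We claim that the $i$th cuts off exactly the vertex $\{i-d,\dots,i-1\}$, because at every other vertex $\sigma_{i-d}+\dots+\sigma_{i-1}\ge2^{1-i}$.

For $i=d+2$ this sum is $1$ at the other vertices. After the $i$th cut, the surviving vertices have $\sigma_i\ge2^{-i}$. The new vertices are $\{i-d,\dots,i\}\setminus\{j\}$ for $i-d\le j<i$, and they have $\sigma_j=2^{-i}$. The one with $j=i-d$ is the next to be cut, and all others satisfy the claim for $i+1$.

The resulting polytope $Q(d,N)$ is simple. Each vertex is a set of $d+1$ consecutive indices with one index removed. Both

$$a'=\{1,\dots,d\}\qquad\text{and}\qquad a''=\{N-d+1,\dots,N\}$$

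are vertices.

PROOF OF THEOREM 2.1. Take $Q=Q(3k,6k)$, and divide its facets into six consecutive groups of size $k$. Every set of $3k+1$ consecutive indices contains groups 2 and 3, or groups 3 and 4, or groups 4 and 5. Removing one index leaves one of the two groups intact. So groups 2, 3, 4, 5 may serve as $\Gamma_1,\dots,\Gamma_4$.

The vertex $a''$ lies on no facet of groups 2 and 3, and $a'$ lies on no facet of groups 4 and 5. Apply Lemma 2.5 with these two vertices as the points $a_l$, with $s=2$ and $q=4$, and with $\Pi$ the unit square. Then $n=6k+16k+4$, and two bases cover $K$. Every nonoverlapping cover has at least

$$4^{\lfloor k/2\rfloor+1}\ge2^{k+1}>2^{n/22}$$

members. Lemma 2.2 gives the statement on continuous solutions.

The coefficients of $Q$ and of the block, the vector $e$, and the points $(t^*,y_j)$ have polynomial length. The constants $C,Y,C',\eta,V,\Delta,M,\varepsilon$ are chosen one after another. By Cramer's rule, each condition imposed on one of them has coefficients of polynomial length. For $\varepsilon$ we also use Cauchy's lower bound on the nonzero roots of a polynomial. Each constant can therefore be taken of polynomial length. Q.E.D.

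PROOF OF THEOREM 2.2. The feasible pairs $(x,\lambda)$ form a pointed polyhedron of dimension at most $d+s$ with at most $n$ facets. The region $R_B$ is the projection of the face on which the nonbasic variables vanish, so different regions come from different faces. By the upper bound theorem [10], the polyhedron has $O(n^{\lfloor(d+s)/2\rfloor})$ faces. This proves the upper bound.

For the lower bound, take $Q=Q(d,3d)$ and $k=d$, and let the $\Gamma_l$ be all the vertices of $Q$. Their number $r$ depends only on $d$. Any $d+1$ consecutive indices miss $a'$ or miss $a''$, so each $a_l$ can be taken to be one of these two vertices.

Lemma 2.5, with an $r$-gon $\Pi$, gives a problem with $rdq+O(1)$ variables and a cover by two bases. Every nonoverlapping cover has at least $q^{\lfloor(d+s)/2\rfloor}$ members. Given $n$, take $q$ as large as possible, and add variables with equations $x_i=1$ until there are exactly $n$. Q.E.D.

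## 3. Parameters in the Prices

When the prices depend affinely on a vector $\nu$, the region of a primal feasible basis is the set of $\nu$ for which it is dual feasible. Covers are defined as before. The next theorem shows that the difficulty can arise at a single degenerate vertex.

**THEOREM 3.1.** *For every $k\ge2$ there is a linear program with $n=22k+4$ variables and two parameters in the prices that has the following properties. The optimum is finite exactly on a square $K$. One fixed point is the unique optimal solution throughout the interior of $K$. Two bases cover $K$, but every nonoverlapping cover has more than $2^{n/22}$ members.*

PROOF. Write the problem of Theorem 2.1 in the form (2.3), and consider

$$\text{maximize } -x^\circ(\nu)^Tu\quad\text{subject to}\quad H^Tu=0,\quad u\ge0. \tag{3.1}$$

By Farkas' lemma, the optimum is finite exactly for $\nu\in K$. The bases of (3.1) are the complements of the bases $B$ of (2.1), and all have the basic solution $u=0$.

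For the complement of $B$, the objective row is the vector of the form $x^\circ(\nu)+Hz$ that vanishes outside $B$. This vector is $x^B(\nu)$. The basis is therefore optimal exactly on $R_B$, and the two problems have the same regions and the same covers.

At the point $\lambda^0$ of Lemma 2.5, an interior point of $Q$ makes all slacks positive. By convexity, (2.3) has a solution $x>0$ for every interior $\nu$. The objective of (3.1) then equals $-x^Tu$, which is negative for every feasible $u\ne0$. Q.E.D.

*Note.* The same correspondence turns the examples of Theorem 2.2 into problems with $s$ parameters in the prices and $d$ equations, with the same numbers of regions.

## 4. The Problem Constrained to a Segment

The second parameter is what forces the pivots. The regions that they force can all be placed along one line.

**THEOREM 4.1.** *For every $k\ge2$ there is a generic problem (2.1) with $s=2$, $c=0$, $n=10k+3$ and bounded feasible sets, together with a chord $I$ of the triangle $K$, such that every nonoverlapping cover of $K$ contains at least $2^{k-1}$ regions whose interiors meet $I$.*

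PROOF. Let $Q$ be a simplex with $2k$ facets, divided into two sets $\Gamma_1,\Gamma_2$ of size $k$. A vertex misses only one facet, so it contains one of the two sets. Let $a_1=a_2$ be the barycenter. Apply Lemma 2.5 with $q=4$ and a triangle $\Pi$, choosing $\alpha_1$ and $\alpha_2$ nonnegative on the side $p_1p_2$. Then $n=2k+8k+3$.

For $t^*\in\mathcal T$, the point with coordinates $(t^*,Y-Ct^*)$ in block $l$ lies on this side and in cap $l$. Its $y$-coordinate lies between $2\kappa q$ and $Y$. By Lemma 2.4(2) and the argument for (ii), any basis of type $(l,t^*,g+q)$ has all basic variables positive there, except the slack of the side. This persists for small $\varepsilon$.

A chord $I$ parallel and sufficiently close to the side therefore meets the interiors of the regions of all these bases, for both values of $l$. By Step E, every nonoverlapping cover contains at least $|\mathcal T|=4^{\lfloor k/2\rfloor}\ge2^{k-1}$ of them. Q.E.D.

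**COROLLARY 4.1.** *Restrict the problem of Theorem 4.1 to $\lambda\in I$. For every price vector with no zero reduced cost in a nonbasic column, the optimal solution of this one-parameter problem has at least $2^{(n-13)/10}$ affine pieces.*

PROOF. By the note after Definition 2.2, the optimal bases give a nonoverlapping cover of $K$. Each region whose interior meets $I$ contributes an interval on which the support of the optimal solution is that basis. Q.E.D.

In the language of [3], [4], this is a polytope with at most $n$ facets and a linear function for which every coherent monotone path has length $2^{\Omega(n)}$. The bound in [4] is $2^{\Omega(\sqrt n)}$.

Shewchuk [14] showed that a line can meet very many simplices of a Delaunay triangulation, and [4] gives related results for regular triangulations. Theorem 4.1 does not need the cover to come from prices, so it applies to all triangulations at once. A *dissection* of a finite point set is a family of full-dimensional simplices with vertices in the set and disjoint interiors, whose union is the convex hull. Every triangulation is a dissection.

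**COROLLARY 4.2.** *For $n=10k+3$ with $k\ge2$, there is a set of at most $n$ points in $\mathbb R^{8k+3}$, and a segment in its convex hull, such that the segment meets the interiors of at least $2^{(n-13)/10}$ simplices of every dissection of the set.*

PROOF. Take the problem of Theorem 4.1, for which $m=8k+4$. Its feasible sets are bounded, so some linear function is positive on all columns of $A$. Scale the columns onto the hyperplane where this function equals $1$. This gives the point set. The nonzero vectors $b^*+F\lambda$, $\lambda\in I$, scale to a segment in its convex hull.

A simplex of a dissection corresponds to a basis $B$. The scaled right-hand side is interior to the simplex exactly when all basic variables are positive. By genericity, this happens exactly when $\lambda$ is interior to $R_B$. The bases of the dissection that have two-dimensional regions therefore form a nonoverlapping cover of $K$, and Theorem 4.1 applies. Q.E.D.

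## 5. Numerical Example

We display the smallest block, with $k=q=s=2$. Here $g=1$ and $\kappa=8$. With $\theta=1/16$ the tower consists of $f_{11}=0$ and $f_{12}=f(t)=(3t-1)/4$, and $\mathcal T=\{1/6,\,5/6\}$. The block forms are

$$G_{11}=\xi_1-\xi_2-y+6,\qquad G_{12}=\xi_1-\xi_2-y+6-f(t),$$

$$E_1=-\xi_1+2\xi_2-y+8,\qquad E_2=-2\xi_1+3\xi_2-2y+32.$$

Table 1 lists the rows (2.7) along the two chains.

TABLE 1

| $t^*$ | Nonbasic set $S_{j-1}$ | Row | $y_j$ | Forced set $S_j$ |
|---|---|---|---|---|
| $1/6$ | $\xi_1,\xi_2$ | $G_{11}-\xi_1+\xi_2=6-y$ | $6$ | $G_{11},\xi_2$ |
| | $G_{11},\xi_2$ | $E_1-\xi_2+G_{11}=14-2y$ | $7$ | $G_{11},E_1$ |
| | $G_{11},E_1$ | $E_2-E_1+G_{11}=30-2y$ | $15$ | $G_{11},E_2$ |
| $5/6$ | $\xi_1,\xi_2$ | $G_{12}-\xi_1+\xi_2=6-y-f(t)$ | $45/8$ | $G_{12},\xi_2$ |
| | $G_{12},\xi_2$ | $E_1-\xi_2+G_{12}=14-2y-f(t)$ | $109/16$ | $G_{12},E_1$ |
| | $G_{12},E_1$ | $E_2-E_1+G_{12}=30-2y-f(t)$ | $237/16$ | $G_{12},E_2$ |

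Each row has one negative entry and contains both nonbasic variables of the block. The first and fourth rows describe two different sides of the same initial region. Once the block is placed as in Lemma 2.5, a nonoverlapping cover containing that region must continue across both sides. It therefore contains bases for all six forced sets, including the four sets $\{G_{1u},E_i\}$ counted in Step E. Each increase of $k$ by two multiplies this count by $q$ and adds only $2q$ inequalities to the block.
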